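# Time-uniform and dimension-free mean-field limits for an affine invariant ensemble sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deterministic second-order sampler of Bhandari, Pidstrigach and Reich for Bayesian logistic regression, with $J$ particles in dimension $D$. Its mean-field limit is known at rate $J^{-1/2}$ on bounded time intervals. We prove this rate on the whole time axis, in every $L^p$, for arbitrary data and Gaussian initial laws. For an ensemble drawn from the prior and a data set of fixed size, the sharp order of the error is $D/\sqrt J$. Predictions are much more accurate. For all $D$ and $J$, they stay within $O(J^{-1/2})$ of a corrected mean-field flow, uniformly in time and in $D$. At equilibrium the correction vanishes exactly when $J\ge D+1$. For smaller ensembles it multiplies the prior covariance by $(J-1)/D$.

## 1. Introduction

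Bayesian inference requires expectations under a posterior
$$\mathrm d\pi_{\rm post}\propto e^{-\Psi}\,\mathrm d\pi_{\rm prior}$$
on $\mathbb R^D$, where $\Psi$ is the negative log-likelihood. Ensemble methods replace these expectations by averages over $J$ interacting particles.

Building on [17], Bhandari, Pidstrigach and Reich [3] proposed a deterministic, affine invariant interacting particle system (IPS) for this purpose. Their main theorem compares its empirical measure $\mu_{\theta_s}$ with the empirical measure $\mu_{\eta_s}$ of $J$ independent mean-field particles started at the same points. In the form in which it is proved there, it reads
$$\mathbb E[\mathcal W_2(\mu_{\theta_s},\mu_{\eta_s})]\le C_TJ^{-1/2},\qquad s\le T.\tag{1.1}$$
The constant comes from Grönwall's inequality. It diverges as $T\to\infty$, and its dependence on $D$ is not tracked. The sampler, however, is meant to be run to equilibrium, and it is used with $J$ comparable to $D$. This paper covers both situations.

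### 1.1. Classification and logistic regression

Given features $\phi^1,\dots,\phi^N\in\mathbb R^D$ and labels $d^i\in\{0,1\}$, the cross-entropy loss is
$$\Psi(\theta)=\sum_{i=1}^N\Big(\log\big(1+e^{\langle\theta,\phi^i\rangle}\big)-d^i\langle\theta,\phi^i\rangle\Big).$$
We take $\pi_{\rm prior}=\mathcal N(m_{\rm prior},P_{\rm prior})$ with $P_{\rm prior}\succ0$, and write $\pi_{\rm post}\propto e^{-V}$. At a test feature $\phi$, an ensemble predicts the class probability $J^{-1}\sum_j\sigma(\langle\theta^j,\phi\rangle)$, where $\sigma(t)=1/(1+e^{-t})$.

### 1.2. Literature review

The closest result is (1.1). Finite-time mean-field limits for related stochastic samplers are due to Ding and Li [8] and Vaes [19].

For Gaussian targets, the empirical mean and covariance of such systems satisfy closed equations. This gives time-uniform limits for Stein variational gradient descent with bilinear kernels [14, 2], and for ensemble Langevin dynamics with constants depending on $D$ [18]. The work [2] also transfers its bounds to diffeomorphic images of a Gaussian, by building the diffeomorphism into the kernel. Again for Gaussian targets, $D+1$ particles are known to recover the mean and covariance [13, 9]. In logistic regression the empirical moment equations do not close, and we know of no earlier time-uniform limit for the sampler of [3].

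The mean-field equation is the Fisher–Rao gradient flow of Gaussian variational inference. Its exponential convergence for strongly log-concave targets is known [5, 11]. The sampled algorithms in [11] draw new points at every step, whereas the IPS transports a single sample for all time. Dimension-free bounds for ensemble Kalman updates appear in [1]. They use a small effective rank of the prior covariance, which we do not assume.

We borrow several ideas: the natural parametrisation of [16, 10], convexity in square-root coordinates [4], and the separate treatment of an exceptional event, as in [19]. Lemma A.3 is a uniform version of the principle that most projections of a point cloud look Gaussian [7]. Our shrunken prior has an analogue in linear algebra, where random sketching acts as additional ridge regularisation [12].

### 1.3. Outline and our contribution

We improve (1.1) in three ways.

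1. **All times, with sharp dependence on $D$.** Theorem 3.2 removes $T$, places the supremum over time inside every $L^p$ norm, and gives matching upper and lower bounds of order $D/\sqrt J$. No smallness of the data or lower bound on $J$ is needed for the upper bound.
2. **Dimension-free predictions.** Theorem 3.3 gives the rate $J^{-1/2}$ for predictions at every ratio $D/J$, relative to a corrected mean-field flow. It also shows that the finite ensemble comes to rest with high probability.
3. **A threshold at $J=D+1$.** Corollary 3.4 identifies the equilibrium on both sides of this threshold. This is consistent with the difference between $J>D$ and $J\le D$ reported in [3, Section 7.3].

Section 2 introduces the particle system, and Section 3 analyses the limiting flows and states the results. The appendices contain the remaining proofs.

## 2. Dynamical system formulations

For particles $\theta_s^1,\dots,\theta_s^J$, $J\ge2$, let $\mu_{\theta_s}=J^{-1}\sum_j\delta_{\theta^j_s}$. Its mean is $m_{\theta_s}$ and its covariance is $P_{\theta_s}=Y_sY_s^{\rm T}$, where
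$$Y_s=J^{-1/2}(\theta^1_s-m_{\theta_s},\dots,\theta_s^J-m_{\theta_s})\in\mathbb R^{D\times J}.$$
We write $\mu[f]=\int f\,\mathrm d\mu$. The Euclidean and Frobenius norms are denoted by $|\cdot|$, the operator norm by $\|\cdot\|$, and the $L^p$ norm of a random variable by $\|\cdot\|_p$.

### 2.1. Deterministic second-order dynamical sampler

Written in terms of $V$, the IPS of [3] is
$$\dot\theta^j_s=-P_{\theta_s}\mu_{\theta_s}[\nabla V]+\tfrac12\big(I-P_{\theta_s}\mu_{\theta_s}[\nabla^2V]\big)(\theta_s^j-m_{\theta_s}),\tag{2.1}$$
with i.i.d. initial values $\theta^j_0\sim\mu_0=\mathcal N(m_0,P_0)$. The substitution $\theta=m_0+P_0^{1/2}\theta'$ preserves the form of (2.1), so we may take $\mu_0$ to be standard. If $P_0$ is singular, one first restricts to the support of $\mu_0$, which the particles never leave.

**Assumption 2.1.** We have $\mu_0=\mathcal N(0,I_D)$ and
$$V(\theta)=\tfrac12|\theta|^2+\psi(U^{\rm T}\theta),$$
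where $U\in\mathbb R^{D\times r}$ has orthonormal columns and $\psi\in C^4(\mathbb R^r)$. For some $0<\ell\le1\le B$ and all $y\in\mathbb R^r$:

- $\ell I\preceq I+\nabla^2\psi(y)\preceq BI$;
- $|\nabla^3\psi(y)|$, $|\nabla^4\psi(y)|$ and the Lipschitz constant of $\nabla^4\psi$ are at most $B$;
- $|\nabla^2\psi(y)y-\nabla\psi(y)|\le B$.

This assumption is in force throughout. The positive constants $c,C,C_p$, and those implied by $\lesssim$, depend only on $r,\ell,B$ and, in $L^p$ bounds, on $p$. In particular, they do not depend on time, on $J$, or on $D$ for given $r,\ell,B$.

**Remark 2.2.** Every logistic regression problem with a Gaussian initial law satisfies Assumption 2.1 with $r=D$. Indeed, $V$ is strongly convex, and $\sigma$, its derivatives and $t\sigma'(t)$ are bounded. The whole setting of (1.1) is therefore covered.

If $\mu_0=\pi_{\rm prior}$, let the columns of $U$ span the vectors $P_{\rm prior}^{1/2}\phi$, where $\phi$ runs through the training features and one test feature. Then $r\le N+1$ and $\ell=1$. Moreover, $B$ depends only on $N$ and on a bound for the prior means and variances of the logits $\langle\theta,\phi^i\rangle$. In this case all constants are independent of the number of parameters $D$.

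### 2.2. The sampler without data

For $\psi=0$, (2.1) can be solved explicitly. Put $W=P_{\theta_0}$ and $K_s=e^{-s}I+(1-e^{-s})W$. Since $\dot K_s=W-K_s$, the solution is
$$m^\circ_s=e^{-s}K_s^{-1}m_{\theta_0},\qquad Y_s^\circ=K_s^{-1/2}Y_0,\qquad P_s^\circ=f_s(W),\tag{2.2}$$
where
$$f_s(w)=\frac{w}{e^{-s}+(1-e^{-s})w}.$$
We call it the *free ensemble*. Its expected variance per coordinate, and the limit of that variance, are
$$\alpha_s=\frac1D\,\mathbb E\operatorname{tr}f_s(W),\qquad\alpha_\infty=\min\Big\{1,\frac{J-1}D\Big\}.$$
These deterministic quantities depend only on $s$, $D$ and $J$. Lemma A.1 shows that, with an absolute constant $C$,
$$\frac{J-1}{J+D}\le\alpha_s\le1,\qquad|\alpha_s-\alpha_\infty|\le Ce^{-s/6}.\tag{2.3}$$

## 3. Theoretical results on mean-field limits

The mean-field law of [3] is $\mu_s=\mathcal N(m_s,P_s)$, where
$$\dot m_s=-P_s\mu_s[\nabla V],\qquad\dot P_s=P_s-P_s\mu_s[\nabla^2V]P_s.\tag{3.1}$$
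The mean-field particles $\eta^j_s$ start at $\eta_0^j=\theta_0^j$ and solve (2.1) with $(\mu_s,m_s,P_s)$ in place of the empirical quantities. They are independent with law $\mu_s$. We denote the equilibrium of (3.1) by $\mathcal N(m_*,P_*)$.

### 3.1. Analysing the mean-field systems

For a probability measure $\nu$ on $\mathbb R^r$ with mean $x_\nu$ and covariance $Q_\nu$, set
$$\mathcal T(\nu)=\big(\nu[\nabla^2\psi]x_\nu-\nu[\nabla\psi],\ \nu[\nabla^2\psi]\big).$$
Writing $x_\nu=y-(y-x_\nu)$ under the integral shows that the first component has norm at most $B(1+\sqrt{\operatorname{tr}Q_\nu})$. If $\|Q_\nu\|\le2/\ell$, then $\mathcal T(\nu)$ therefore lies in the compact convex set
$$\mathcal Z=\big\{(\lambda,\Lambda):|\lambda|\le B(1+\sqrt{2r/\ell}),\ \ell I\preceq I+\Lambda\preceq BI\big\},$$
which contains $0$.

For $z=(\lambda,\Lambda)$ and $\rho=(x^\circ,Q^\circ)$, define
$$\Gamma(z,\rho)=\mathcal N\big((I+Q^\circ\Lambda)^{-1}(x^\circ+Q^\circ\lambda),\ (I+Q^\circ\Lambda)^{-1}Q^\circ\big),\qquad b(z,\rho)=\mathcal T(\Gamma(z,\rho))-z.$$
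Thus $\Gamma$ is $\mathcal N(x^\circ,Q^\circ)$ reweighted by $\exp(\lambda^{\rm T}y-\frac12y^{\rm T}\Lambda y)$. Let
$$\mathcal P=\{\rho:|x^\circ|\le1,\ 0\preceq Q^\circ\preceq(1+\ell/2)I\}.$$
On $\mathcal Z\times\mathcal P$, the eigenvalues of $I+Q^\circ\Lambda$ are at least $\ell/2$, so the mean and covariance of $\Gamma$ are smooth. The identities
$$\partial_x\mathcal N(x,Q)[F]=\mathcal N(x,Q)[\nabla F],\qquad\partial_Q\mathcal N(x,Q)[F]=\tfrac12\mathcal N(x,Q)[\nabla^2F]\tag{3.2}$$
hold on the closed cone $Q\succeq0$. Hence $b$ is $C^1$ on $\mathcal Z\times\mathcal P$. Its derivative has a bound and a modulus of continuity that depend only on $r,\ell,B$.

We identify a number $a\in[0,1]$ with $(0,aI)\in\mathcal P$. For a continuous function $a:[0,\infty)\to[0,1]$, consider
$$\dot z^a_s=b(z_s^a,a_s),\qquad z_0^a=0,\qquad\nu_s^a=\Gamma(z_s^a,a_s).\tag{3.3}$$
A solution is a convex combination of its initial value and past values of $\mathcal T$. It follows that the flow $\varphi^a_{s,t}$ from time $t$ to time $s\ge t$ is global on $\mathcal Z$ and preserves $\mathcal Z$.

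For $a\equiv1$, the measure $\nu^1_s$ is the law of $U^{\rm T}\eta_s^j$; see (C.4). For $a=\alpha$, we call $\nu_s^\alpha$ the *corrected mean-field flow*. For constant $a\in(0,1]$, let $\nu_*^a$ minimise $\mathrm{KL}(\,\cdot\,\|\pi_a)$ among Gaussians, where
$$\pi_a\propto e^{-V_a},\qquad V_a(y)=\frac{|y|^2}{2a}+\psi(y).$$
When $\mu_0=\pi_{\rm prior}$, this corresponds to Gaussian variational inference with prior covariance $aP_{\rm prior}$.

**Proposition 3.1.** *Let $a$ be a constant in $[0,1]$, or let $a=\alpha$. Then*
$$\|\partial_z\varphi^a_{s,t}(z)\|\le Ce^{-c(s-t)},\qquad z\in\mathcal Z,\quad s\ge t\ge0.\tag{3.4}$$
*Every $C^1$ curve $\tilde z$ in $\mathcal Z$ with $\tilde z_0=0$ satisfies*
$$|\tilde z_s-z_s^a|\le C\int_0^se^{-c(s-t)}\big|\dot{\tilde z}_t-b(\tilde z_t,a_t)\big|\,\mathrm dt.\tag{3.5}$$
*For constant $a>0$, there is $z_*^a\in\mathcal Z$ with $\Gamma(z_*^a,a)=\nu_*^a$ and $|z^a_s-z^a_*|\le Ce^{-cs}$.*

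*Proof.* First fix $\psi$ and a constant $a>0$. The relations $Q^{-1}=a^{-1}I+\Lambda$ and $x=Q\lambda$ are a smooth change of variables. By (3.2), they turn (3.3) into
$$\dot x=-Q\,\partial_x\mathcal F,\qquad\dot Q=-2Q(\partial_Q\mathcal F)Q,\qquad\mathcal F=\mathcal N(x,Q)[V_a]-\tfrac12\log\det Q.$$
In terms of $A=Q^{1/2}$ and a standard Gaussian vector $\zeta$, the function $\mathcal F=\mathbb EV_a(x+A\zeta)-\log\det A$ is $\ell$-strongly convex. Its only critical point is thus a nondegenerate minimum.

Trajectories in $\mathcal Z$ are precompact, and $\mathcal F$ decreases strictly away from this minimum, so they converge to it. The linearisation there is minus a product of two positive definite operators, and hence has negative spectrum. Consequently $\partial_z\varphi^a_{s,0}(z)\to0$ for each $z\in\mathcal Z$. This also holds for $a=0$, where $\partial_zb=-I$.

To make the decay uniform, normalise $\psi(0)=0$. By the Arzelà–Ascoli theorem, the admissible $\psi$ form a compact subset of $C^4_{\rm loc}$. The maps $b$ and $\partial_zb$ are jointly continuous in $(\psi,a,z)$, by dominated convergence. Each triple therefore has a neighbourhood and a time $s\ge1$ such that $\|\partial_z\varphi^a_{s,0}\|<1/2$ on that neighbourhood. Take a finite subcover and apply the chain rule repeatedly, using the invariance of $\mathcal Z$. This proves (3.4) for all constant $a$.

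Next choose $\tau$ with $\|\partial_z\varphi^a_{\tau,0}\|\le1/4$ for all admissible $\psi$ and constant $a$. By (2.3), Grönwall's inequality and the uniform continuity of $\partial_zb$, there is $t_0=t_0(r,\ell,B)$ such that $\|\partial_z\varphi^\alpha_{t+\tau,t}\|\le1/2$ for $t\ge t_0$. Iteration gives (3.4) for $a=\alpha$.

Integrating $\frac{\mathrm d}{\mathrm dt}\varphi^a_{s,t}(\tilde z_t)$ over $[0,s]$, which is Alekseev's formula, gives (3.5). The last assertion follows from (3.4) and the convexity of $\mathcal Z$. ∎

### 3.2. Statement of results

Our first theorem is the time-uniform form of (1.1).

**Theorem 3.2.** *For all $D\ge r$, $J\ge2$, $1\le j\le J$ and $1\le p<\infty$,*
$$\Big\|\sup_{s\ge0}|\theta_s^j-\eta_s^j|\Big\|_p+\Big\|\sup_{s\ge0}\mathcal W_2(\mu_{\theta_s},\mu_{\eta_s})\Big\|_p\le C_p\frac D{\sqrt J}.\tag{3.6}$$
*If $J>D$, then for every admissible $\psi$,*
$$\mathbb E\Big[\liminf_{s\to\infty}\mathcal W_2(\mu_{\theta_s},\mu_{\eta_s})\Big]\ge c_0\frac{D-r}{\sqrt J},\tag{3.7}$$
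*where $c_0>0$ is absolute.*

The two bounds have the same order whenever $J>D\ge2r$. In the original coordinates, (3.6) acquires a factor $\|P_0\|^{1/2}$.

Predictions depend only on the projected ensemble
$$\hat\nu_s=\frac1J\sum_j\delta_{U^{\rm T}\theta_s^j}.$$
Fix $F\in C^2(\mathbb R^r)$ with $|F|,|\nabla F|,\|\nabla^2F\|\le1$, for example a multiple of the predicted class probability. Put
$$\Delta_F(\nu,\nu')=|\nu[F]-\nu'[F]|+|x_\nu-x_{\nu'}|+|Q_\nu-Q_{\nu'}|.$$

**Theorem 3.3.** *For all $D\ge r$, $J\ge2$ and $1\le p<\infty$,*
$$\Big\|\sup_{s\ge0}\Delta_F(\hat\nu_s,\nu_s^\alpha)\Big\|_p\le\frac{C_p}{\sqrt J}.\tag{3.8}$$
*Moreover, with probability at least $1-C_pJ^{-p}$, every particle has a limit $\theta^j_\infty$, and $\sup_se^{cs}|\theta^j_s-\theta^j_\infty|<\infty$.*

**Corollary 3.4.** *In the same setting, the following hold.*

*(a) The uncorrected flow satisfies*
$$\Big\|\sup_{s\ge0}\Delta_F(\hat\nu_s,\nu^1_s)\Big\|_p\le C_p\Big(\frac1{\sqrt J}+\frac DJ\Big).$$

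*(b) For every $t\ge0$,*
$$\Big\|\sup_{s\ge t}\Delta_F(\hat\nu_s,\nu_*^{\alpha_\infty})\Big\|_p\le C_p\big(J^{-1/2}+e^{-ct}\big),\qquad\Delta_F(\nu_*^{\alpha_\infty},\nu_*^1)\ge c\Big(1-\frac{J-1}D\Big)_+.$$

*(c) If $J\ge D+1$, the full mean and covariance satisfy*
$$\Big\|\limsup_{s\to\infty}\big(|m_{\theta_s}-m_*|+|P_{\theta_s}-P_*|\big)\Big\|_p\le C_pJ^{-1/2}.$$

*Sketch of the proofs.* The mean and covariance of the IPS are obtained exactly from those of the free ensemble by a Gaussian reweighting in $r$ variables. The reweighting parameters solve (3.3) with $a=\alpha$, up to two errors.

The first error is the fluctuation of the projected free ensemble around $(0,\alpha_sI)$. The second is the departure of $\hat\nu_s$ from Gaussianity. Bounding the latter over all projections of the initial ensemble would cost a factor $\sqrt D$. We show instead that the dynamics only reaches a set of projections whose Gaussian width is bounded independently of $D$ and of time. Proposition 3.1 then gives (3.8).

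Theorem 3.2 also requires control of the rotations of the ensemble, which the moments do not see. For this we prove that the precision matrix has finite total variation in time, and integrate by parts. Complete proofs are in Appendix C.

## 4. Conclusions

The sampler of [3] follows its mean-field limit for all time at the Monte Carlo rate. When it is started from the prior, $D+1$ particles suffice to reproduce the predictions of Gaussian variational inference up to $O(J^{-1/2})$. Smaller ensembles reproduce them for a narrower prior.

The constants come from a compactness argument and are not explicit in $r,\ell,B$. Time uniformity holds for every data set, but the statements about $D$ concern problems in which these three quantities stay controlled, as in Remark 2.2. Data sets that grow with $D$, and time discretisation, are not treated here.

## Appendix A. Preliminary lemmas

We use the following standard facts.

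**(F1)** A $\kappa$-Lipschitz function of a standard Gaussian vector differs from its mean by at most $C_p\kappa$ in $L^p$. The vector of ordered singular values of a matrix is $1$-Lipschitz for the Frobenius norm (Mirsky's inequality).

**(F2)** Let $Z\in\mathbb R^{k\times k'}$, $k\le k'$, be standard Gaussian. With probability at least $1-2e^{-t^2/2}$, its singular values lie within $\sqrt k+t$ of $\sqrt{k'}$ [6, Theorem II.13]. Each diagonal entry of $(ZZ^{\rm T})^{-1}$ has the law of $1/\chi^2_{k'-k+1}$.

**(F3)** If $O$ is Haar distributed on $SO(n)$ and $g$ is $\kappa$-Lipschitz for the Frobenius norm, then [15, Theorem 5.17]
$$\mathbb P(|g(O)-\mathbb Eg(O)|\ge t)\le2e^{-(n-2)t^2/(24\kappa^2)}.$$

**(F4)** Let $(\xi_u)$ be a centred continuous process on a bounded set $\mathcal U$ in a Euclidean space, with $\mathbb P(|\xi_u-\xi_{u'}|>t\kappa|u-u'|)\le2e^{-t^2}$ for all $t>0$. Then
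$$\Big\|\sup_{u,u'}|\xi_u-\xi_{u'}|\Big\|_p\le C_p\kappa\Big(\mathbb E\sup_{u\in\mathcal U}\langle g,u\rangle+\operatorname{diam}\mathcal U\Big),$$
where $g$ is standard Gaussian. This combines generic chaining with Talagrand's majorising measure theorem [20, Theorems 8.5.5 and 8.6.1].

Put $n=J-1$ and $k=\min(D,n)$. The matrix $JW$ is standard Wishart with $n$ degrees of freedom. It is independent of $m_{\theta_0}\sim\mathcal N(0,I/J)$. Let $w_1\ge\dots\ge w_D$ be the eigenvalues of $W$. Almost surely, exactly $k$ of them are positive. By (F2),
$$\big\|\,\|W-I\|\,\big\|_p\lesssim\sqrt{D/J}+D/J.\tag{A.1}$$
The function $f_s$ is increasing and concave, and $f_s(w)$ lies between $w$ and $1$. Also, $f_s\le(1-e^{-s})^{-1}$ and $\partial_sf_s=f_s(1-f_s)$. Define
$$\delta_s=\frac1D\sum_{i\le k}\big(1-f_s(w_i\wedge1)\big),$$
which is nonnegative and nonincreasing in $s$.

**Lemma A.1.** *With absolute constants, $\mathbb E\delta_s\le C\min\{e^{-s/6},\,D^{-1}+e^{-s/2}\}$, and (2.3) holds.*

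*Proof.* For $0<t\le1$, let $\mathcal C(t)=\#\{i\le k:w_i\le t\}$. Put $k'=\max(D,n)\ge J/2$. The positive eigenvalues of $JW$ are distributed as those of $ZZ^{\rm T}$ in (F2).

Delete $l=2+\lceil k\sqrt t\rceil$ rows from $Z$ and call the result $Z'$. By interlacing, $\mathcal C(t)\le l+Jt\operatorname{tr}(Z'Z'^{\rm T})^{-1}$. Since $k'-k+l-1\ge k'\sqrt t$, we obtain
$$\mathbb E\mathcal C(t)\le l+\frac{2k'tk}{k'-k+l-1}\le3+3k\sqrt t.\tag{A.2}$$
If $l\ge k$, this bound is trivial.

If $\mathcal C(t)>0$, some diagonal entry of $(ZZ^{\rm T})^{-1}$ is at least $1/(kJt)$. We use $k'\le k(k'-k+1)$ and the Chernoff bound $\mathbb P(\chi^2_q\le qu)\le\sqrt{eu}$. A union bound then gives $\mathbb E\mathcal C(t)\le3k^3\sqrt t$. Applying this for $k\le t^{-1/6}$, and (A.2) otherwise, yields $\mathbb E\mathcal C(t)\le6kt^{1/6}$.

Now $\delta_s=D^{-1}\int_0^1f_s'(t)\mathcal C(t)\,\mathrm dt$, and $f_s'(t)\le e^{-s}/\max(e^{-s},t)^2$ on $[0,1]$. Integrating the two estimates for $\mathbb E\mathcal C(t)$ proves the bound on $\mathbb E\delta_s$.

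For (2.3), let $w$ be a uniformly chosen eigenvalue of $W$. Then $\mathbb Ew=n/J$ and $\mathbb Ew^2=n(J+D)/J^2$. Jensen's inequality gives $\alpha_s\le1$. The Cauchy–Schwarz inequality gives
$$\alpha_s\ge\frac{(\mathbb Ew)^2}{e^{-s}\mathbb Ew+(1-e^{-s})\mathbb Ew^2}\ge\frac n{J+D}.$$
Finally, $|\alpha_s-k/D|\le\min\{1,\ \mathbb E\delta_s+(e^s-1)^{-1}\}$. ∎

Write $x_s^\circ=U^{\rm T}m_s^\circ$, $Q_s^\circ=U^{\rm T}P_s^\circ U$ and $X_s^\circ=U^{\rm T}Y_s^\circ$, and set
$$\varepsilon_1=\sup_{s\ge0}\big(|x_s^\circ|+|Q_s^\circ-\alpha_sI|\big),\qquad L=\int_0^\infty(1+s)|\dot X_s^\circ|\,\mathrm ds.$$

**Lemma A.2.** *We have $\|\varepsilon_1\|_p\lesssim J^{-1/2}$ and $\|L\|_p\lesssim1$.*

*Proof.* We may take $p\ge2$. By polarisation, it suffices to estimate $u^{\rm T}m^\circ_s$, $u^{\rm T}P_s^\circ u$ and $u^{\rm T}\dot Y^\circ_s$ for a fixed unit vector $u$.

By rotation invariance, we may take the eigenbasis of $W$ to be Haar distributed and independent of the eigenvalues. In this basis, the coordinates $\omega$ of $u$ are uniform on the sphere, and the coordinates $\zeta$ of $\sqrt Jm_{\theta_0}$ are standard Gaussian. The vectors $\omega$, $\zeta$ and $(w_i)$ are independent.

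*Step 1: the mean.* The eigenvalues of $e^{-s}K_s^{-1}$ form a monotone sequence in $[0,1]$. Summation by parts gives
$$\sup_s|u^{\rm T}m_s^\circ|\le2J^{-1/2}\max_l\Big|\sum_{i\le l}\omega_i\zeta_i\Big|.$$
The maximum has $L^p$ norm $\lesssim1$, by Doob's inequality conditionally on $\omega$.

*Step 2: the eigenvectors.* Let $\hat\alpha_s=D^{-1}\operatorname{tr}f_s(W)$ and $\Sigma_l=\sum_{i\le l}(\omega_i^2-1/D)$. Write $\omega=g/|g|$ with $g$ standard Gaussian. Then
$$\Sigma_l=D^{-1}\mathbb E\Big[\sum_{i\le l}(g_i^2-1)\,\Big|\,\omega\Big].$$
The inequalities of Jensen and Burkholder–Davis–Gundy give $\|\max_{l\le k}|\Sigma_l|\|_p\lesssim\sqrt k/D$. Since $\Sigma_D=0$,
$$|u^{\rm T}P^\circ_su-\hat\alpha_s|=\Big|\sum_{l<D}\big(f_s(w_l)-f_s(w_{l+1})\big)\Sigma_l\Big|\le2\|W-I\|\max_{l\le k}|\Sigma_l|.$$
The right-hand side does not depend on $s$. By (A.1), its $L^p$ norm is $\lesssim J^{-1/2}$.

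*Step 3: the eigenvalues.* Let $w_\circ=1/16$ if $J\ge16D$, and $w_\circ=1$ otherwise. Put
$$\hat\alpha_s^+=\frac1D\sum_{i\le k}f_s(w_i\vee w_\circ).$$
We have $f_s'\le16$ on $[w_\circ,\infty)$. For an independent copy $(w_i')$ of the eigenvalues, (F1) and (A.1) give $\|w_i-w_i'\|_p\lesssim J^{-1/2}(1+\sqrt{D/J})$. Hence
$$\Big\|\sup_s|\hat\alpha_s^+-\mathbb E\hat\alpha_s^+|\Big\|_p\lesssim\frac kD\big(1+\sqrt{D/J}\big)J^{-1/2}\lesssim J^{-1/2}.$$
If $J\ge16D$, then $|\hat\alpha_s^+-\hat\alpha_s|\le1_{\{w_D<1/16\}}$. This event has probability at most $2e^{-cJ}$, by (F2).

If $J<16D$, then $\hat\alpha_s^+-\hat\alpha_s=\delta_s$. The function $y\mapsto f_s(y^2\wedge1)$ and its $s$-derivative are both $2e^{s/2}$-Lipschitz. By (F1), $\delta_s$ and $\dot\delta_s$ differ from their means by $\lesssim e^{s/2}(DJ)^{-1/2}$ in $L^p$. Integration in time gives
$$\Big\|\sup_{s\le\log D}|\delta_s-\mathbb E\delta_s|\Big\|_p\lesssim J^{-1/2}.$$
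For $s\ge\log D$, we use $0\le\delta_s\le\delta_{\log D}$ and $\mathbb E\delta_{\log D}\lesssim D^{-1/2}\lesssim J^{-1/2}$.

In both cases, $\|\sup_s|\hat\alpha_s-\alpha_s|\|_p\lesssim J^{-1/2}$. With Steps 1 and 2, this proves the bound on $\varepsilon_1$.

*Step 4: the length.* We have
$$|u^{\rm T}\dot Y_s^\circ|^2=\tfrac14\sum_{i\le k}f_s(w_i)(1-f_s(w_i))^2\omega_i^2.$$
Let $\bar w=w_1\vee1$. Separating the eigenvalues above and below $1$ gives
$$|u^{\rm T}\dot Y_s^\circ|\le\big|\partial_s\sqrt{f_s(\bar w)}\big|\,(k/D+\Sigma_k)^{1/2}+\tilde\delta_s^{1/2},\qquad\tilde\delta_s=\sum_{i\le k}\big(1-f_s(w_i\wedge1)\big)\omega_i^2.$$
Since $0\le\tilde\delta_s\le1$ and $\mathbb E\tilde\delta_s=\mathbb E\delta_s$, we have $\|\tilde\delta_s^{1/2}\|_p\lesssim e^{-s/(6p)}$. Furthermore,
$$\int_0^\infty(1+s)\big|\partial_s\sqrt{f_s(\bar w)}\big|\,\mathrm ds=\sqrt{\bar w}-1+\int_0^\infty\big(\sqrt{f_s(\bar w)}-1\big)\,\mathrm ds\lesssim\sqrt{\bar w}.$$
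Finally, $\|\bar w(k/D+\Sigma_k)\|_p\lesssim(1+D/J)k/D\le2$. ∎

In particular, $X_\infty^\circ=\lim_sX_s^\circ$ exists. For $R\ge1$, let $\mathcal X_R$ be the random set of matrices $X\in\mathbb R^{r\times J}$ that satisfy $|X|\le R$ and can be written as
$$X=AX^\circ_\infty+\int_0^\infty A_t\dot X_t^\circ\,\mathrm dt,\qquad A,A_t\in\mathbb R^{r\times r},\quad|A_t|\le R(1+t).\tag{A.3}$$
No bound is imposed on $A$. With $e_1,\dots,e_J$ the standard basis of $\mathbb R^J$, define
$$\mathcal E_F(x,X)=\frac1J\sum_{j=1}^JF(x+\sqrt JXe_j)-\mathcal N(x,XX^{\rm T})[F].$$

**Lemma A.3.** *If $F\in C^2(\mathbb R^r)$ and $|\nabla F|,\|\nabla^2F\|\le1$, then*
$$\Big\|\sup_{|x|\le R,\ X\in\mathcal X_R}|\mathcal E_F(x,X)|\Big\|_p\le C_{p,R}J^{-1/2}.$$

*Proof.* Constants in this proof may depend on $R$. Since $|\mathcal E_F|\le2|X|$, we may assume $J\ge4$.

Let $O$ be an independent Haar distributed rotation of $\mathbb R^J$ fixing $\mathbf 1=(1,\dots,1)^{\rm T}$. Then $Y_0O$ has the same law as $Y_0$. Replacing $Y_0$ by $Y_0O$ preserves $W$ and turns $\mathcal X_R$ into $\mathcal X_RO$. It therefore suffices to bound $\sup|\mathcal E_F(x,XO)|$. We do so conditionally on $Y_0$. Note that $X\mathbf 1=0$ on $\mathcal X_R$.

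*The mean.* The vector $\sqrt JXOe_j$ has the law of $\sqrt nXg/|g|$, where $g$ is standard Gaussian in $\mathbf 1^\perp$. Moreover,
$$\mathbb E\big|Xg-\sqrt nXg/|g|\big|^2=\frac{|X|^2}n\,\mathbb E(|g|-\sqrt n)^2\le\frac{2R^2}n.$$
Thus $|\mathbb E_O\mathcal E_F(x,XO)|\lesssim J^{-1/2}$.

*The increments.* Let $g_{x,X}(O)=J^{-1}\sum_jF(x+\sqrt JXOe_j)$. Its gradient in $O\in\mathbb R^{J\times J}$ is $X^{\rm T}\Omega_{x,X}$, where $\Omega_{x,X}$ has columns $J^{-1/2}\nabla F(x+\sqrt JXOe_j)$. On the convex set $\{\|O\|\le1\}$,
$$|\Omega_{x,X}|\le1,\qquad|\Omega_{x,X}-\Omega_{x',X'}|\le|x-x'|+|X-X'|.$$
So $g_{x,X}-g_{x',X'}$ has Lipschitz constant $\lesssim|x-x'|+|X-X'|$. By (F3), the centred process $g_{x,X}(O)-\mathbb E_Og_{x,X}(O)$ satisfies (F4) with $\kappa\lesssim J^{-1/2}$. It vanishes at $X=0$.

*The width.* Let $Z\in\mathbb R^{r\times J}$ be standard Gaussian. The integral in (A.3) contributes at most
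$$R\int_0^\infty(1+t)\,\mathbb E_Z|Z(\dot X_t^\circ)^{\rm T}|\,\mathrm dt\le\sqrt rRL$$
to $\mathbb E_Z\sup_{\mathcal X_R}\langle Z,X\rangle$. The term $AX_\infty^\circ$ has norm at most $R(1+L)$ and lies in a fixed subspace of dimension at most $r^2$. It contributes at most $rR(1+L)$. The variable $x$ contributes at most $\sqrt rR$.

By (F4), the conditional $L^p$ norm of the supremum is $\lesssim(1+L)J^{-1/2}$. Lemma A.2 completes the proof. ∎

## Appendix B. Notation for the proofs

1. We abbreviate $\hat m_s=m_{\theta_s}$ and $\hat P_s=P_{\theta_s}$.
2. The projected quantities are $\hat x_s=U^{\rm T}\hat m_s$, $X_s=U^{\rm T}Y_s$ and $\hat Q_s=X_sX_s^{\rm T}$. For the free ensemble, $\rho_s=(x_s^\circ,Q_s^\circ)$.
3. We write $(\hat\beta_s,\hat h_s)=\mathcal T(\hat\nu_s)$ and $\hat H_s=I+U\hat h_sU^{\rm T}$.
4. The curve $\hat z=(\hat\lambda,\hat\Lambda)$ solves $\dot{\hat z}_s=\mathcal T(\hat\nu_s)-\hat z_s$ with $\hat z_0=0$. In particular, $\ell I\preceq I+\hat\Lambda_s\preceq BI$ and $\|\dot{\hat\Lambda}_s\|\le B$.
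5. We put $\hat G_s=\frac12(I-\hat P_s\hat H_s)$ and $G_s^\circ=\frac12(I-P^\circ_s)$, so that $\dot Y=\hat GY$ and $\dot Y^\circ=G^\circ Y^\circ$.
6. The matrices $\hat M_s$ and $M_s$ start at $I$ and solve $\dot{\hat M}=\hat G\hat M$ and $\dot M=\frac12(I-P_s\mu_s[\nabla^2V])M$. Thus
$$\theta_s^j=\hat m_s+\hat M_s(\theta_0^j-\hat m_0),\qquad\eta_s^j=m_s+M_s\theta_0^j.\tag{B.1}$$

We omit the time index when no confusion can arise.

## Appendix C. Proofs for the deterministic second-order dynamical sampler

### C.1. Existence and representation of solutions

**Proposition C.1.** *The system (2.1) has a unique global solution. It satisfies*
$$(I+P^\circ U\hat\Lambda U^{\rm T})\hat P=P^\circ,\qquad\hat m=m^\circ+\hat PU(\hat\lambda-\hat\Lambda x^\circ),\qquad\hat P\preceq\ell^{-1}P^\circ,\tag{C.1}$$
*and $\mathcal N(\hat x_s,\hat Q_s)=\Gamma(\hat z_s,\rho_s)$. Furthermore,*
$$\hat G=G^\circ-\hat PU\big(\tfrac12\dot{\hat\Lambda}U^{\rm T}+\hat\Lambda U^{\rm T}G^\circ\big),\tag{C.2}$$
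$$X_s=X_s^\circ-\int_0^sX_sX_t^{\rm T}\big(\tfrac12\dot{\hat\Lambda}_tX_t^\circ+\hat\Lambda_t\dot X_t^\circ\big)\,\mathrm dt.\tag{C.3}$$
*None of these statements requires $W$ to be invertible.*

*Proof.* The vector field is locally Lipschitz. On the maximal interval of existence,
$$\dot{\hat P}=\hat P-\hat P\hat H\hat P,\qquad\dot{\hat m}=-\hat P(\hat H\hat m-U\hat\beta).$$
Let $\bar H_s=\int_0^se^{t-s}\hat H_t\,\mathrm dt$ and
$$\hat K_s=e^{-s}I+W\bar H_s=K_s+WU\hat\Lambda_sU^{\rm T}.$$
Then $\dot{\hat K}=W\hat H-\hat K$, and so
$$\frac{\mathrm d}{\mathrm ds}(\hat K\hat P-W)=-(\hat K\hat P-W)\hat H\hat P.$$
The initial value is zero, hence $\hat K\hat P=W$. It follows that $\frac{\mathrm d}{\mathrm ds}(\hat K\hat m)=WU\hat\beta-\hat K\hat m$, which gives $\hat K\hat m=e^{-s}\hat m_0+WU\hat\lambda$.

Multiplying both identities by $K_s^{-1}$ yields the first equation in (C.1), together with
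$$(I+P^\circ U\hat\Lambda U^{\rm T})\hat m=m^\circ+P^\circ U\hat\lambda.$$
The matrix on the left has inverse $I-\hat PU\hat\Lambda U^{\rm T}$. This gives the second equation in (C.1). Projecting with $U^{\rm T}$ gives the formula involving $\Gamma$, where $I+Q^\circ\hat\Lambda$ has inverse $I-\hat Q\hat\Lambda$.

Since $\bar H_s\succeq\ell(1-e^{-s})I$,
$$\hat P=W^{1/2}\big(e^{-s}I+W^{1/2}\bar HW^{1/2}\big)^{-1}W^{1/2}\preceq\ell^{-1}P^\circ.$$
This bounds $\hat P$, and then $\hat\beta$, $\hat\lambda$ and $\hat m$. The solution is therefore global.

Transposing the first equation in (C.1) gives $P^\circ-\hat P=\hat PU\hat\Lambda U^{\rm T}P^\circ$. Together with $\hat h=\hat\Lambda+\dot{\hat\Lambda}$, this proves (C.2). Finally, variation of constants gives
$$Y_s-Y_s^\circ=\int_0^s\hat M_s\hat M_t^{-1}(\hat G_t-G_t^\circ)Y_t^\circ\,\mathrm dt.$$
Inserting (C.2) and $\hat M_s\hat M_t^{-1}\hat P_t=Y_sY_t^{\rm T}$ proves (C.3). ∎

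The moment calculation applies equally to (3.1), with $W=I$ and initial mean $0$. The projected law is then Gaussian, so the parameters solve (3.3) with $a\equiv1$. Writing $z^1=(\lambda^1,\Lambda^1)$, we obtain
$$P_s=(I+U\Lambda_s^1U^{\rm T})^{-1},\qquad m_s=P_sU\lambda_s^1.\tag{C.4}$$

### C.2. A priori bounds

By (C.1) and the bound on $\mathcal T$, for all $s$,
$$\|\hat Q_s\|\le\ell^{-1}(1+\varepsilon_1),\qquad|\hat\lambda_s|\lesssim1+\varepsilon_1,\qquad|\hat x_s|\lesssim(1+\varepsilon_1)^2.\tag{C.5}$$

**Proposition C.2.** *(a) We have $\|\sup_s(|\theta_s^j|+|\eta_s^j|)\|_p\lesssim\sqrt D$.*

*(b) There is $R=R(r,\ell,B)\ge1$ such that, on $\{\varepsilon_1\le\ell/2\}$ and for all $s\ge0$,*
$$\rho_s\in\mathcal P,\qquad\hat z_s\in\mathcal Z,\qquad|\hat x_s|\le R,\qquad X_s\in\mathcal X_R.$$

*Proof.* (a) Since $M_sM_s^{\rm T}=P_s$, (B.1) and (C.4) give $|\eta_s^j|\lesssim1+|\theta_0^j|$.

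Next, $\|\hat P\|\le\bar w/\ell$, where $\bar w=w_1\vee1$ satisfies $\|\bar w\|_p\lesssim1+D/J$. Using $\|\hat PU\|^2\le\|\hat P\|\|\hat Q\|$ in (C.1), we find
$$|\hat m_s|\le|\hat m_0|+C\bar w^{1/2}(1+\varepsilon_1)^{3/2}.$$
The right-hand side has $L^p$ norm $\lesssim\sqrt D$.

Let $\Pi$ project onto the row space of $Y_0$. This is a uniformly distributed $k$-dimensional subspace of $\mathbf 1^\perp$, so $\|\sqrt J|\Pi e_j|\|_p\lesssim\sqrt k$. Since $Y_s=Y_s\Pi$,
$$|\theta_s^j-\hat m_s|\le(\bar w/\ell)^{1/2}\sqrt J|\Pi e_j|.$$
The claim follows from Hölder's inequality and $(1+D/J)k\le2D$.

(b) The inclusion $\rho_s\in\mathcal P$ follows from $\alpha_s\le1$. By (C.5), $\|\hat Q_s\|\le2/\ell$, so $\mathcal T(\hat\nu_s)$ and hence $\hat z_s$ lie in $\mathcal Z$. The same estimate bounds $|\hat x_s|$ and $|X_s|$.

Substitute $X_t^\circ=X_\infty^\circ-\int_t^\infty\dot X_\tau^\circ\,\mathrm d\tau$ in (C.3), and likewise for $X_s^\circ$. Fubini's theorem gives a representation (A.3) of $X_s$ with
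$$A_\tau=-1_{\{\tau>s\}}I-1_{\{\tau\le s\}}X_sX_\tau^{\rm T}\hat\Lambda_\tau+\frac12\int_0^{s\wedge\tau}X_sX_t^{\rm T}\dot{\hat\Lambda}_t\,\mathrm dt.$$
Thus $|A_\tau|\lesssim1+\tau$, uniformly in $s$. ∎

### C.3. Mean-field limit proofs

Take $R$ from Proposition C.2, and define
$$\varepsilon=\varepsilon_1+\sum_g\ \sup_{|x|\le2R,\ X\in\mathcal X_{2R}}|\mathcal E_g(x,X)|,$$
where $g$ runs through $F$ and the entries of $\nabla\psi$ and $\nabla^2\psi$. Lemmas A.2 and A.3 give
$$\|\varepsilon\|_p\lesssim J^{-1/2}.\tag{C.6}$$

**Proof of Theorem 3.3.**

*Step 1: the estimate (3.8).* Suppose that $\varepsilon_1\le\ell/2$. Proposition C.1 gives
$$\dot{\hat z}_s=b(\hat z_s,\rho_s)+\mathcal R_s,\qquad\mathcal R_s=\big(\mathcal E_{\nabla^2\psi}\,\hat x_s-\mathcal E_{\nabla\psi},\ \mathcal E_{\nabla^2\psi}\big),\tag{C.7}$$
with each $\mathcal E$ evaluated at $(\hat x_s,X_s)$. By Proposition C.2(b), $|\mathcal R_s|\lesssim\varepsilon$. Also $|b(\hat z_s,\rho_s)-b(\hat z_s,\alpha_s)|\lesssim\varepsilon_1$. Hence (3.5) yields
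$$\sup_s|\hat z_s-z_s^\alpha|\lesssim\varepsilon.\tag{C.8}$$
The mean and covariance of $\Gamma$ are Lipschitz on $\mathcal Z\times\mathcal P$. Using (3.2) and $|\mathcal E_F(\hat x_s,X_s)|\le\varepsilon$, we obtain $\sup_s\Delta_F(\hat\nu_s,\nu_s^\alpha)\lesssim\varepsilon$.

If $\varepsilon_1>\ell/2$, then (C.5) bounds the same supremum by $C(1+\varepsilon_1)^2\lesssim\varepsilon_1^2$. Now (C.6) proves (3.8).

*Step 2: decay of the velocity.* Suppose that $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le\ell/2$ will be chosen below. Put
$$v_s=\dot{\hat z}_s,\qquad\gamma_s=|\dot x_s^\circ|+|\dot X_s^\circ|.$$
Then $|\dot\rho|\lesssim\gamma$ and $|\dot{\hat x}|\lesssim|v|+\gamma$. By (C.2),
$$\dot X=-\tfrac12\hat Q\dot{\hat\Lambda}X+(I-\hat Q\hat\Lambda)U^{\rm T}G^\circ Y.\tag{C.9}$$
Since $\hat P\preceq\ell^{-1}P^\circ$, we have $|U^{\rm T}G^\circ Y|\le\ell^{-1/2}|\dot X^\circ|$. The second term in (C.9) therefore has norm $\lesssim\gamma$.

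Let $g$ be an entry of $\nabla\psi$ or $\nabla^2\psi$. Both terms of $\mathcal E_g(x,X)$ have the form $\mathbb Eg(x+X\zeta)$ with $\mathbb E\zeta\zeta^{\rm T}=I_J$. Hence the first and second derivatives of $\mathcal E_g$ are bounded by $C$, as multilinear forms for the Frobenius norm. Consider
$$(y,E)\longmapsto\mathcal E_g\big(\hat x_s+y,(I+E)X_s\big),\qquad|y|\le1,\quad|E|\le1.$$
This function is bounded by $\varepsilon$, because $(I+E)X_s\in\mathcal X_{2R}$. Its second derivative is bounded by $C$. Taylor's formula with step $\sqrt\varepsilon$ shows that its gradient at the origin is $\lesssim\sqrt\varepsilon$.

The first term of (C.9) is of the form $EX$ with $|E|\lesssim|v|$. We conclude that
$$|\dot{\mathcal R}_s|\lesssim\sqrt\varepsilon\,|v_s|+\gamma_s.$$
Now differentiate (C.7), and use (C.8) and the uniform continuity of $\partial_zb$. This gives
$$\big|\dot v_s-\partial_zb(z_s^\alpha,\alpha_s)v_s\big|\le\kappa(\varepsilon_0)|v_s|+C\gamma_s,$$
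where the function $\kappa$ depends only on $r,\ell,B$ and tends to $0$ with $\varepsilon_0$.

The linear equation on the left has propagator $\partial_z\varphi_{s,t}^\alpha(z_t^\alpha)$, which obeys (3.4). Choose $\varepsilon_0$ so that $C\kappa(\varepsilon_0)\le c/2$, with the constants of (3.4). Since $|v_0|\lesssim1$, variation of constants and Grönwall's inequality give
$$|v_s|\lesssim e^{-cs/2}+\int_0^se^{-c(s-t)/2}\gamma_t\,\mathrm dt\qquad\text{on }\{\varepsilon\le\varepsilon_0\}.\tag{C.10}$$

*Step 3: convergence of the particles.* For each realisation, (2.2) shows that $\dot m_s^\circ$ and $\dot Y_s^\circ$ are $O(e^{-s})$. By (C.10), $v_s$ then decays exponentially on $\{\varepsilon\le\varepsilon_0\}$. The same holds for
$$\dot Y=-\tfrac12\hat PU\dot{\hat\Lambda}X+(I-\hat PU\hat\Lambda U^{\rm T})G^\circ Y,$$
because $|G^\circ Y|\le\ell^{-1/2}|\dot Y^\circ|$. Thus $Y_s$ converges exponentially, and so does $\hat m_s$, by (C.1). The exponent depends only on $r,\ell,B$. Finally, (C.6) and Markov's inequality give $\mathbb P(\varepsilon>\varepsilon_0)\le C_pJ^{-p}$. ∎

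**Proof of Theorem 3.2.** We may assume $p\ge2$ and take $F=0$. Since
$$\mathcal W_2^2(\mu_{\theta_s},\mu_{\eta_s})\le\frac1J\sum_j|\theta_s^j-\eta_s^j|^2,$$
Minkowski's inequality reduces (3.6) to the bound for one particle. For $J\le D$, that bound follows from Proposition C.2(a).

Let $J>D$, and set
$$\bar\varepsilon=\varepsilon+\|W-I\|+|\hat m_0|.$$
By (A.1) and (C.6), $\|\bar\varepsilon\|_p\lesssim\sqrt{D/J}$. Since $1_{\{\bar\varepsilon>\varepsilon_0\}}\le\bar\varepsilon/\varepsilon_0$, Hölder's inequality and Proposition C.2(a) show that the event $\{\bar\varepsilon>\varepsilon_0\}$ contributes $\lesssim D/\sqrt J$. In Steps 1 and 2, we assume $\bar\varepsilon\le\varepsilon_0$.

*Step 1: the moments.* The spectrum of $W$ lies in $[1/2,3/2]$. By (2.2),
$$\gamma_s\lesssim e^{-s},\qquad|m_s^\circ|+\|P_s^\circ-I\|\le\bar\varepsilon.$$
Applying (3.5) to (C.7) with $a\equiv1$ gives $\sup_s|\hat z_s-z^1_s|\lesssim\bar\varepsilon$. The two precision matrices are
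$$\hat S_s=\hat P_s^{-1}=I+e^{-s}(W^{-1}-I)+U\hat\Lambda_sU^{\rm T},\qquad S_s=P_s^{-1}=I+U\Lambda_s^1U^{\rm T}.$$
These matrices and their inverses have operator norm $\lesssim1$. By (C.1) and (C.4),
$$\sup_s\big(\|\hat S_s-S_s\|+\|\hat P_s-P_s\|+|\hat m_s-m_s|\big)\lesssim\bar\varepsilon.\tag{C.11}$$
Moreover, $\dot z_s^1=\partial_z\varphi^1_{s,0}(0)\,b(0,1)$ decays exponentially. Together with (C.10), this yields
$$\int_0^\infty\big(\|\dot{\hat S}_s\|+\|\dot S_s\|\big)\,\mathrm ds\lesssim1.\tag{C.12}$$

*Step 2: the transport matrices.* The covariance equations imply
$$\dot{\hat M}=-\tfrac12\hat P\dot{\hat S}\hat M,\qquad\dot M=-\tfrac12P\dot SM.$$
Since $\hat MW\hat M^{\rm T}=\hat P$ and $MM^{\rm T}=P$, the matrices $\hat M$, $M$ and $M^{-1}$ have operator norm $\lesssim1$. By (C.12), $\int_0^\infty(\|\dot{\hat M}\|+\|\dot M\|)\,\mathrm ds\lesssim1$.

Using $M^{-1}P=M^{\rm T}$, we compute
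$$2\frac{\mathrm d}{\mathrm ds}(M^{-1}\hat M)=M^{-1}(P-\hat P)\dot{\hat S}\hat M+M^{\rm T}(\dot S-\dot{\hat S})\hat M.$$
The integral of the first term over $[0,s]$ has norm $\lesssim\bar\varepsilon$, by (C.11) and (C.12). The integral of the second term equals
$$\Big[M^{\rm T}(S-\hat S)\hat M\Big]_0^s-\int_0^s\Big(\dot M^{\rm T}(S-\hat S)\hat M+M^{\rm T}(S-\hat S)\dot{\hat M}\Big)\,\mathrm dt,$$
which also has norm $\lesssim\bar\varepsilon$. Therefore $\sup_s\|\hat M_s-M_s\|\lesssim\bar\varepsilon$. By (B.1) and (C.11),
$$\sup_s|\theta_s^j-\eta_s^j|\lesssim\bar\varepsilon\,(1+|\theta_0^j|).$$
The right-hand side has $L^p$ norm $\lesssim D/\sqrt J$. This proves (3.6).

*Step 3: the lower bound.* Let $J>D$ and $q=D-r\ge1$. Let the columns of $U_\perp$ complete those of $U$ to an orthonormal basis. Almost surely $W$ is invertible, so $P_s^\circ\to I$ and $m_s^\circ\to0$. Then (C.1) gives
$$\hat P_s-(I+U\hat\Lambda_sU^{\rm T})^{-1}\to0,\qquad U_\perp^{\rm T}\hat m_s\to0.\tag{C.13}$$
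In particular, $U_\perp^{\rm T}\hat P_sU_\perp\to I_q$. By contrast, (C.4) shows that $U_\perp^{\rm T}\eta_s^j=U_\perp^{\rm T}\theta_0^j$. These points have covariance $W_\perp=U_\perp^{\rm T}WU_\perp$ at all times.

An optimal coupling of two $J$-point empirical measures is given by a permutation. Projecting and centring do not increase its cost. Mirsky's inequality therefore gives
$$\liminf_{s\to\infty}\mathcal W_2(\mu_{\theta_s},\mu_{\eta_s})\ge\Upsilon:=|W_\perp^{1/2}-I_q|.$$
Put $\Xi=|W_\perp-I_q|$, so that $\Xi\le\Upsilon(1+\|W\|^{1/2})$. Summing the variances of the entries gives $\mathbb E\Xi^2\ge q^2/(2J)$. Estimate (A.1) in dimension $q$ gives $\|\Xi\|_6\le Cq/\sqrt J$, with $C$ absolute. By the Cauchy–Schwarz inequality,
$$\mathbb E\Upsilon\ge\frac{(\mathbb E\Xi^2)^2}{\mathbb E[\Xi^3(1+\|W\|^{1/2})]}\ge c_0\frac q{\sqrt J}.\qquad∎$$

**Proof of Corollary 3.4.** (a) Apply (3.5) with $\tilde z=z^\alpha$ and $a\equiv1$. Since $1-\alpha_s\le2D/J$ by (2.3), we get $\Delta_F(\nu_s^\alpha,\nu_s^1)\lesssim D/J$. Now use (3.8).

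(b) Apply (3.5) with $\tilde z=z^\alpha$ and $a\equiv\alpha_\infty$. By (2.3) and the last assertion of Proposition 3.1, $\Delta_F(\nu_s^\alpha,\nu_*^{\alpha_\infty})\lesssim e^{-cs}$. With (3.8), this proves the first inequality.

For the second, let $Q_a$ be the covariance of $\nu_*^a$, and let $h_a=\nu_*^a[\nabla^2\psi]$. Stationarity gives $Q_a=a(I-Q_ah_a)$. Hence
$$(1-a)Q_1=Q_1-Q_a+a(Q_1h_1-Q_ah_a).$$
By (3.2), the right-hand side has norm $\lesssim\Delta_F(\nu_*^a,\nu_*^1)$. Since $Q_1\succeq B^{-1}I$, the choice $a=\alpha_\infty$ proves the claim.

(c) Here $\alpha_\infty=1$. By (C.13),
$$\hat m_s-U\hat x_s\to0,\qquad\hat P_s-(I-UU^{\rm T}+U\hat Q_sU^{\rm T})\to0.$$
By (C.4), $m_*$ and $P_*$ are obtained from the mean and covariance of $\nu_*^1$ by the same formulas. The claim follows from (b) as $t\to\infty$. ∎
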